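\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\t{\mathrm{T}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Ent{\mathrm{Ent}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\sgn{\mathrm{sgn}}
\def\erf{\mathrm{erf}}

\begin{document}

\title{Deep Fermi-Bose machine with mirror pairs achieves order-optimal adversarial robustness on well-conditioned data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fermi-Bose machine of Xie, Wang and Huang replaces backpropagation by a layer-wise contrastive energy, and was observed to resist attacks without adversarial training. We prove such robustness for a tanh machine whose fermion pairs include sign-reversed (mirror) inputs. The $n$ inputs have norm at most one and a Gram spectrum between two positive constants. The hidden layers use either no labels, or labels with sufficiently small classes. For a large target fermion distance and suitable temperature and weight decay, $O(\log n)$ layers of polynomial width, trained by Langevin dynamics for polynomial time, make the max-margin readout of \emph{every} labeling robust to all $\ell_2$ perturbations of constant radius. This is optimal up to a constant factor. On orthonormal inputs with binary labels, in contrast, every global minimizer of end-to-end training with weight decay has radius at most $n^{-1/2}$. For these inputs we also solve the label-free machine at infinite width and zero temperature. In its maximum-entropy ground state, each layer multiplies a small radius by an explicit function of the target distance. Other ground states have the same pair distances and gain nothing. Robustness is thus not determined by the geometry of the representation alone.
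\end{abstract}

\maketitle

\section{Introduction}
Networks trained by backpropagation rely on a global error signal that is hard to reconcile with the brain~\cite{Lillicrap}, and tiny changes of the input can overturn their decisions~\cite{Szegedy}. Xie, Wang and Huang~\cite{FBM} proposed one remedy for both problems. Their Fermi-Bose machine (FBM) trains each layer separately, pulling together inputs of the same class (boson pairs) and pushing inputs of different classes (fermion pairs) to a target distance $d_F$. On MNIST, its resistance to attacks rose sharply with $d_F$. A later variant showed robustness increasing with depth~\cite{GAL}. The replica theory of Ref.~\cite{FBM} treats a single neuron, and the mechanism linking geometry to robustness was left open. Can such a local rule produce true robustness, against every attack, on data where end-to-end training fails?

The standard test for this question uses $n$ nearly orthogonal points or clusters of unit norm, split into two classes. A robust radius of order one is possible, but gradient flow on ReLU networks with one hidden layer attains only $O(n^{-1/2})$~\cite{Vardi,Frei}. Two ways around this barrier without adversarial training are known to us. One supplies a separate label for each nearly orthogonal cluster~\cite{Li}. The other uses a normalized polynomial activation, and reaches nearly the optimal radius for orthonormal centers from a suitable initialization~\cite{Min24,Min25}. Both propagate a supervised error through the network. There is also a reason to doubt the FBM. Fermion repulsion saturates the neurons, much like the contractive and saturating penalties of Refs.~\cite{Gu,Nayebi}, and saturation can merely hide the gradient from an attacker~\cite{Brendel}.

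We prove that the FBM, with sign-reversed inputs added to its fermion pairs, overcomes the barrier. For all well-conditioned inputs, logarithmic depth gives a radius of optimal order (Theorem~\ref{thm:deep}), and one hidden layer loses at most a factor $O(\sqrt{\ln n})$ (Theorem~\ref{thm:one}). The neurons are ordinary tanh units, the inputs need not be nearly orthogonal, and the hidden layers need no labels. One representation then serves all labelings at once. To our knowledge, this is the first such guarantee for a local learning rule. For orthonormal inputs at infinite width we also find the exact dependence on $d_F$, and show that the distribution of the neural code decides between true robustness and hidden gradients (Theorem~\ref{thm:law}).

The idea that layers mapping prototypes to random codes remove noise is an old one in statistical physics~\cite{Meir,Babadi,Kadmon}. In those works the weights are prescribed and the noise is random. Here the code emerges from the contrastive energy, and an adversary chooses the perturbation. Our main tool is the Gaussian decomposition of Bauerschmidt and Bodineau~\cite{BB}.

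\section{Machine setting}
We are given inputs $x_1,\ldots,x_n\in\R^d$ with $n\ge2$. The network has $L$ hidden layers of width $N$,
\begin{equation}\label{net}
\Phi_0(x)=x,\qquad \Phi_\ell(x)=N^{-1/2}\phi\left(W^\ell\Phi_{\ell-1}(x)\right),\qquad\phi=\tanh .
\end{equation}
Each input carries a tag $c_i$. We set $\sigma_{ij}=1$ if $c_i=c_j$ (boson pair) and $\sigma_{ij}=0$ otherwise (fermion pair). In supervised learning the tags are the class labels. In \emph{label-free} learning all tags are distinct. In addition, $x_i$ forms a fermion pair with the mirror image $-x_j$ of every other input. Since the network is odd, the squared distances at layer $\ell$ are
\[
D_{ij}^2=\|\Phi_\ell(x_i)-\Phi_\ell(x_j)\|^2,\qquad \bar D_{ij}^2=\|\Phi_\ell(x_i)+\Phi_\ell(x_j)\|^2 .
\]
With the earlier layers frozen, the Hamiltonian of $W=W^\ell$ is
\begin{equation}\label{Hami}
\mathcal L=\frac{1}{4n(n-1)}\sum_{i\ne j}\Big[\sigma_{ij}D_{ij}^2+(1-\sigma_{ij})(d_F-D_{ij}^2)_++(d_F-\bar D_{ij}^2)_+\Big]+\frac{\lambda_w}{2N}\|W\|_F^2,
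\end{equation}
where the sum is over ordered pairs. Up to normalization, this is the loss of Ref.~\cite{FBM} with an exact hinge. The mirror pairs are our only addition.

A layer is \emph{in equilibrium} if $W$ has density proportional to $e^{-\beta\mathcal L}$. We parametrize the temperature and the weight decay by two numbers $U$ and $s$,
\begin{equation}\label{param}
\beta=NnU,\qquad\lambda_w=\frac{1}{nUs^2}.
\end{equation}
The corresponding learning rule is noisy gradient descent in continuous time,
\begin{equation}\label{Lang}
dW=-\beta\nabla\mathcal L\,dT+\sqrt2\,d\mathcal B_T ,
\end{equation}
where $\mathcal B$ is a Brownian motion and the initial weights are independent $\mathcal N(0,s^2)$ variables.

Given labels $y_i$ in a finite set, the readout predicts the label $k$ that maximizes $v_k\cdot\Phi_L(x)$, and ties count as errors. We use the \emph{max-margin readout}, which minimizes $\sum_k\|v_k\|^2$ subject to $(v_{y_i}-v_k)\cdot\Phi_L(x_i)\ge1$ for all $i$ and $k\ne y_i$. It is the classifier toward which cross-entropy training is biased~\cite{Soudry}. The \emph{robust radius} is
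\[
R=\min_i\,\inf\{\|\delta\|:\ x_i+\delta\text{ is not assigned the label }y_i\}.
\]

For $0<a<1\le b$, we call the inputs \emph{$(a,b)$-conditioned} if $\|x_i\|\le1$ and their Gram matrix $\Gamma$ satisfies $aI\preceq\Gamma\preceq bI$. For example, $n\le d/2$ random unit vectors have this property with high probability, with absolute constants $a,b$. If two labels differ, every classifier has $R\le1$.

\section{Results}
\subsection{Local learning makes the readout of every labeling robust}

\begin{theorem}\label{thm:deep}
For every $0<a<1\le b$ there are positive constants $s,U,r,p_0,C$, depending only on $(a,b)$, with the following property. Let the inputs be $(a,b)$-conditioned. Suppose that the tags are all distinct, or that no tag is carried by more than $p_0n$ inputs. Let $d_F\ge4-2a$, $L\ge1$, $0<\varepsilon<1/2$, and
\[
N\ge C\,(4^LLd+n^2)\ln(N/\varepsilon).
\]
Bring the layers to equilibrium one after another. Then, with probability at least $1-\varepsilon$, the Gram matrix of the vectors $\Phi_L(x_i)$ is $\succeq aI$, and
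\begin{equation}\label{collapse}
\|\Phi_L(x)-\Phi_L(x_i)\|\le2^{-L}\qquad\text{for all $i$ and all $x$ with }\|x-x_i\|\le r .
\end{equation}
If $4^L>2n/a$, then on this event the max-margin readout has $R\ge r$ for every labeling.

If $d_F\ge4$, the same conclusions hold when each layer is instead trained by Eq.~\eqref{Lang} for a time $T\ge C[n+\ln(N/\varepsilon)]$.
\end{theorem}

Depth $\frac12\log_2n+O(1)$ and width $O(nd\ln^2(nd/\varepsilon))$ therefore suffice. The proof is in Appendices~\ref{app:neuron} and~\ref{app:deep}, and we describe its mechanism here. Let $\mathcal L^{\rm lin}$ be Eq.~\eqref{Hami} with each $(\cdot)_+$ replaced by its argument. Because $D_{ij}^2+\bar D_{ij}^2=2\|\Phi_\ell(x_i)\|^2+2\|\Phi_\ell(x_j)\|^2$, the rows of $W$ are independent under $e^{-\beta\mathcal L^{\rm lin}}$. Each has the law
\begin{equation}\label{neuron}
P(dw)\propto\exp\Big[U\sum_ih_i^2-\frac{U}{2(n-1)}\sum_{i\ne j}\sigma_{ij}(h_i-h_j)^2-\frac{\|w\|^2}{2s^2}\Big]dw,\qquad h_i=\phi(w\cdot x_i),
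\end{equation}
where $x_i$ now denotes the input to the layer. As $\phi^2=1-\phi'$, the fermion term expels every pre-activation from a gap of width about $\ln U$ around zero. If $s\gg\ln U$, the gap is narrow compared with the thermal spread, and we show that the weights do not align along any common direction. No small perturbation can then move many neurons across the gap at once. Each layer contracts perturbations while keeping the inputs well conditioned, so the argument can be repeated.

The experiments of Ref.~\cite{FBM} and the barrier of Refs.~\cite{Vardi,Frei} concern one hidden layer. A wider gap gives almost the same radius at that depth.

\begin{theorem}\label{thm:one}
For every $0<a<1\le b$ there are $c,C_1,C>0$ with the following property. Let $n\ge C$ inputs be $(a,b)$-conditioned, with distinct tags, and let $d_F\ge4-2a$. Take $L=1$, $U=n^{12}$, $s=C_1\ln n$, $0<\varepsilon<1/2$ and $N\ge Cnd\ln n\,\ln(N/\varepsilon)$. In equilibrium, with probability at least $1-\varepsilon$, the max-margin readout has $R\ge c/\sqrt{\ln n}$ for every labeling.
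\end{theorem}

For concentrated data, the setting advocated in Ref.~\cite{Pal}, Theorem~\ref{thm:deep} also gives robust generalization. We first remove near duplicates from the sample, which needs no labels.

\begin{corollary}\label{cor:mix}
Let $r=r(a,b)$ be the radius constructed in Theorem~\ref{thm:deep}. Let $\mu_1,\ldots,\mu_n\in\R^d$ have norm at most $1/2$ and Gram spectrum in $[4a,b/4]$. An example is $x\sim\mathcal N(\mu_k,\Delta^2I/d)$, where $k$ is uniform and $\Delta\le r/8$, and its label is an arbitrary function of $k$. Draw $M\ge n\ln(n/\varepsilon)$ examples, and keep each one only if it is farther than $r$ from all those kept before. Train the label-free machine of Theorem~\ref{thm:deep}, with $4^L>2n/a$, and its readout on the kept examples. With probability at least $1-2\varepsilon-(M+1)e^{-d/2}$, the test error under the worst perturbation of norm at most $r/2$ is at most $e^{-d/2}$.
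\end{corollary}

The conditioning assumption forces $n\le d$. It can be traded for a logarithmic factor by placing a fixed layer of random Fourier features~\cite{Rahimi} in front of the machine.

\begin{corollary}\label{cor:any}
There are absolute constants $c,C>0$ with the following property. Let $x_1,\ldots,x_n\in\R^d$ be arbitrary points at mutual distances at least $\Delta$. Let $\Omega$ be an $N_0\times d$ matrix of independent $\mathcal N(0,2\ln(4n)/\Delta^2)$ entries, with $N_0\ge C[d+n^2\ln(n/\varepsilon)]$. Feed $N_0^{-1/2}(\cos\Omega x,\sin\Omega x)\in\R^{2N_0}$ to the label-free machine of Theorem~\ref{thm:deep}, with $(a,b)=(\frac12,\frac32)$ and $4^L>4n$. With probability at least $1-2\varepsilon$, the max-margin readout has $R\ge c\Delta/\sqrt{\ln n}$ for every labeling.
\end{corollary}

\subsection{The target distance sets the gain per layer}
We now take orthonormal inputs. Theorem~\ref{thm:deep} then covers every $d_F>2$, since $a$ can be taken close to one. The value $2$ is special. Bounded activity forces $D_{ij}^2+\bar D_{ij}^2<4$, so no target $d_F\ge2$ can be met by all pairs, in analogy with the Plotkin bound for codes~\cite{Plotkin}.

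Below this value we solve the machine at infinite width and zero temperature. A layer is then a probability measure $\mu$ on weight vectors. It maps $x$ to the function $w\mapsto\phi(w\cdot x)$ in $L^2(\mu)$, and the averages over neurons in Eq.~\eqref{Hami} become integrals. A \emph{ground state} is a measure minimizing this energy.

\begin{theorem}\label{thm:law}
Let the inputs be orthonormal, the tags distinct, and the labels $y_i=\pm1$ arbitrary. For $0<d_F<2$ define $\gamma>0$ and $\mathcal A>1$ by
\begin{equation}\label{gain}
2\tanh^2\gamma=d_F,\qquad\mathcal A=\frac{\sinh2\gamma}{2\gamma},
\end{equation}
and assume $0<n\lambda_w<d_F\tanh\gamma/(\gamma\cosh^2\gamma)$. Let every layer be in a ground state.

(i) The ground states of a layer are exactly the laws under which $w$ lies in the span of the layer's $n$ inputs and has pre-activations $\gamma S_1,\ldots,\gamma S_n$ on them, with $S_i=\pm1$ and $\E S_iS_j=0$ for $i\ne j$. All of them give $D_{ij}^2=\bar D_{ij}^2=d_F$, and the same gradient of the network output at the training inputs.

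(ii) Let $S$ be uniform on $\{\pm1\}^n$ in every layer, which is the ground state of maximum entropy. Put $R_0=\mathcal A^L/\sqrt n$. There are $c,C>0$, depending only on $d_F$, such that
\[
|R-R_0|\le CR_0^2\quad\text{if }R_0\le c,\qquad R\ge c/2\quad\text{if }R_0>c .
\]

(iii) If $n$ is a power of two, there are ground states, depending on the labels, for which $R=n^{-1/2}$ at every depth.
\end{theorem}

The proof is in Appendix~\ref{app:law}. The gain $\mathcal A$ tends to one as $d_F\to0$. As $d_F\to2$ it diverges as $4/[(2-d_F)|\ln(2-d_F)|]$. This agrees qualitatively with the steep rise of robustness in Ref.~\cite{FBM} and with its growth across layers in Ref.~\cite{GAL}. Parts (ii) and (iii) also limit any purely geometric explanation. Two machines can share their energy, all pair distances and all output gradients on the data, while their radii differ by a factor of order $\sqrt n$. In the low-entropy state of part (iii), saturation only hides the gradient.

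\subsection{End-to-end training and boson condensation lose the robustness}
The gain comes from the learning rule, and the architecture alone does not provide it. The following analogue of Refs.~\cite{Vardi,Frei} for the network~\eqref{net} is proved in Appendix~\ref{app:bp}.

\begin{proposition}\label{prop:bp}
Let the inputs be orthonormal, $y_i=\pm1$, and $f(x)=v\cdot\Phi_L(x)$. For any $L$, $N$ and $\lambda>0$, every global minimizer of
\[
\frac1n\sum_i\ln\left(1+e^{-y_if(x_i)}\right)+\frac\lambda2\Big(\|v\|^2+\sum_\ell\|W^\ell\|_F^2\Big)
\]
gives a classifier $\sgn f$ with $R\le n^{-1/2}$.
\end{proposition}

In Theorem~\ref{thm:deep} the fermion pairs create the robustness, and the boson pairs are weak enough to do no harm. Complete contraction of large classes in the first layer is in fact harmful.

\begin{proposition}\label{prop:bose}
Let the inputs be $(a,b)$-conditioned, and let two classes have at least $n_*$ members each. If the first layer has $D_{ij}=0$ within each of these classes, then $R\le\sqrt{2b/n_*}$, however the remaining layers are trained.
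\end{proposition}

\begin{proof}
Let $\bar x$ and $\bar x'$ be the two class means, with members $x_i$ and $x_j$ respectively. Since $\phi$ is injective, $W^1x_i=W^1\bar x$ and $W^1x_j=W^1\bar x'$. The network therefore gives the same output on $x_j$ and on $x_i+\bar x'-\bar x$. Finally, $\|\bar x'-\bar x\|^2\le2b/n_*$ because $\Gamma\preceq bI$.
\end{proof}

\section{Concluding remarks}
A local contrastive energy can produce adversarial robustness of optimal order, with no adversarial examples and no labels in the hidden layers. Fermion repulsion opens a gap around the threshold of each neuron. Entropy keeps the neurons from sharing a vulnerable direction. Depth then compounds the resulting contraction.

The scope of these results is limited in several ways. We use mirror pairs, our constants are far from optimal, and the supervised case needs many classes. Generalization is proved for tight clusters after near duplicates are removed. The exact gain~\eqref{gain} is proved only for orthonormal inputs at infinite width. We make no claim about MNIST, and we do not explain the double ascent of accuracy seen in Ref.~\cite{FBM}. The main open direction is data spread along extended manifolds, where boson attraction should be needed for generalization, while Proposition~\ref{prop:bose} warns against too much of it.

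\appendix
\section{Equilibrium measure of a single neuron}\label{app:neuron}
\subsection{Standard inequalities}
Write $\Ent(F^2)=\E[F^2\ln F^2]-\E F^2\ln\E F^2$. A probability measure satisfies the log-Sobolev inequality LSI$(K)$ if $\Ent(F^2)\le K\,\E\|\nabla F\|^2$ for all smooth $F$. We use the following facts~\cite{BGL,Prekopa}.

(T1) A density equal to $e^{-\theta\|x\|^2/2}$ times a log-concave function satisfies LSI$(2/\theta)$ (Bakry--\'Emery). Its one-dimensional marginals have the same form (Pr\'ekopa).

(T2) LSI$(K)$ is preserved by products. The constant is multiplied by at most $e^U$ under reweighting by a function with values in $[e^{-U},1]$ (Holley--Stroock), and by $\lambda^2$ under a $\lambda$-Lipschitz map.

(T3) LSI$(K)$ implies $\Var F\le(K/2)\E\|\nabla F\|^2$, and $\E e^{F-\E F}\le e^{K\lambda^2/4}$ for $\lambda$-Lipschitz $F$.

(T4) $\E[F^2Y]\le\Ent(F^2)+\E F^2\,\ln\E e^Y$.

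(T5) If a measure satisfies the Poincar\'e inequality $\Var F\le K\E\|\nabla F\|^2$, then its Langevin dynamics reduces the chi-square divergence from it by a factor $e^{-2T/K}$ in time $T$.

\subsection{Fermion pairs}
In this appendix the inputs are $(a,b)$-conditioned, in any dimension. Let $U\ge1$ and $U_i\in[U/2,U]$, and define
\[
P_0(dw)\propto\exp\Big[\sum_iU_ih_i^2-\frac{\|w\|^2}{2s^2}\Big]dw,\qquad\alpha=\frac{\ln(4U)}{s},\qquad\mathcal K(a)=1-\frac2\pi\arcsin(1-a).
\]
We write $\E_0$ for the mean under $P_0$.

\begin{lemma}\label{lem:fermi}
There is $C=C(a,b)$ such that, if $\alpha\le1/C$, then

(i) $\E_0e^{w\cdot\delta}\le e^{Cs^2\|\delta\|^2}$ for all $\delta$;

(ii) $\E_0\phi'(w\cdot x_i)\le C/(sU)$ for all $i$;

(iii) $[\mathcal K(a)-C\alpha]I\preceq\E_0hh^\t\preceq[1+2b/(\pi a)+C\alpha]I$;

(iv) $P_0$ satisfies LSI$(Cs^2e^U)$.
\end{lemma}

\begin{proof}
All constants depend only on $(a,b)$. Let $X$ have columns $x_i$, and put $z=X^\t w$. Since $\phi^2=1-\phi'$, the measure $P_0$ is $\mathcal N(0,s^2I)$ reweighted by $\prod_if_i(z_i)$, where $f_i=e^{-U_i\phi'}$ is even. Thus $w=w_\perp+X\Gamma^{-1}z$, where $w_\perp$ is orthogonal to the inputs, Gaussian, and independent of $z$.

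\emph{Decomposition.} We follow Ref.~\cite{BB}. Put $\tau=s\sqrt a$, $u=z/\tau$ and $B=(\Gamma/a-I)^{1/2}$, so that $\|B\|^2\le b/a$. Before reweighting we can write $u=t+g$ with $t=B\zeta$, where $\zeta$ and $g$ are independent standard Gaussian vectors. Reweight the joint law of $(\zeta,u)$ by $\prod_if_i(\tau u_i)$. Given $\zeta$, the $u_i$ are then independent with densities
\[
\frac{\rho(u-t_i)f_i(\tau u)}{Z_i(t_i)},\qquad Z_i(t)=\int\rho(u-t)f_i(\tau u)\,du,
\]
where $\rho$ is the standard normal density. The law $\nu$ of $\zeta$ has the even density proportional to $e^{-\|\zeta\|^2/2}\prod_iZ_i(t_i)$. Write $m_i(t_i)=\E[h_i|\zeta]$.

We have $\int(1-f_i)\le\int\min(1,4Ue^{-2|z|})dz=1+\ln(4U)$ and $\int|\sgn-\phi|=2\ln2$. Hence $f_i(\tau u)-1$ and $\phi(\tau u)f_i(\tau u)-\sgn(u)$ have $L^1(du)$ norm $O(\alpha)$. Convolving with $\rho$, which is bounded together with its derivatives, gives uniformly in $t$
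\begin{equation}\label{site}
\begin{gathered}
|Z_i-1|+|Z_i'|+|Z_i''|=O(\alpha),\\
m_i(t)=\erf(t/\sqrt2)+O(\alpha),\qquad|m_i'(t)|\le\sqrt{2/\pi}+O(\alpha).
\end{gathered}
\end{equation}
The Hessian of $-\ln\nu$ is $I-B\,\mathrm{diag}[(\ln Z_i)'']B$. So $\nu$ has the form in (T1) with $\theta=1-O(\alpha)\ge1/2$. Also, the conditional density of $u_i-t_i$ is at most $2\rho$. These variables are therefore uniformly sub-Gaussian, and
\begin{equation}\label{condsg}
\E\left[e^{v\cdot(u-\E[u|\zeta])}\,\middle|\,\zeta\right]\le e^{C\|v\|^2}\qquad\text{for all }v\in\R^n .
\end{equation}

(i) The mean $\E[u_i|\zeta]=t_i+(\ln Z_i)'(t_i)$ is odd and $2$-Lipschitz in $t_i$. Hence $v\cdot\E[u|\zeta]$ has mean zero and is $2\|B\|\|v\|$-Lipschitz in $\zeta$. By (T3) and Eq.~\eqref{condsg}, $\E e^{v\cdot u}\le e^{C\|v\|^2}$. Now $w\cdot\delta=w_\perp\cdot\delta+v\cdot u$ with $v=\tau\Gamma^{-1}X^\t\delta$, and $\|v\|\le s\|\delta\|$.

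(ii) Since $\rho/Z_i\le1$, the substitution $h=\phi(z)$ gives
\[
\E[\phi'(z_i)|\zeta]\le\frac1\tau\int\phi'e^{-U_i\phi'}dz=\frac1\tau\int_{-1}^1e^{-U_i(1-h^2)}dh\le\frac{2}{\tau U_i}.
\]

(iii) By symmetry $\E_0h=0$. Conditional independence gives
\[
\E_0hh^\t=\mathrm{diag}\left[\E\,\Var(h_i|\zeta)\right]+\Cov_\nu(m).
\]
The first term is $\preceq I$. For a unit vector $v$, the squared gradient of $\sum_iv_im_i(t_i)$ in $\zeta$ is at most $(b/a)[2/\pi+O(\alpha)]$. The upper bound follows from (T1) and (T3).

For the lower bound we drop $\Cov_\nu(m)$. By (ii) and Eq.~\eqref{site},
\[
\E\,\Var(h_i|\zeta)=1-\E_0\phi'(z_i)-\E m_i(t_i)^2=1-\E\,\erf^2(t_i/\sqrt2)+O(\alpha).
\]
The variable $t_i$ is $(\Gamma_{ii}/a-1)^{1/2}$ times a one-dimensional marginal of $\nu$. By (T1), that marginal has density $e^{-\theta x^2/2}$ times an even log-concave function, and such a function is nonincreasing in $|x|$. As $\Gamma_{ii}\le1$, it follows that $|t_i|$ is stochastically smaller than $\omega|g_1|$, where $\omega^2=(1/a-1)/\theta$. Here $g_1,g_2,g_3$ denote independent standard normals. Therefore
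\begin{align*}
\E\,\erf^2(t_i/\sqrt2)&\le\E\left[\sgn(\omega g_1+g_2)\,\sgn(\omega g_1+g_3)\right]\\
&=\frac2\pi\arcsin\frac{\omega^2}{1+\omega^2}=\frac2\pi\arcsin(1-a)+O(\alpha).
\end{align*}

(iv) Let $F=F(u)$ and $J(\zeta)=\E[F^2|\zeta]$. By (T2), $\Ent(F^2|\zeta)\le2e^U\E[\|\nabla F\|^2|\zeta]$. Differentiating the conditional density gives $\nabla J=B\,\Cov(F^2,u|\zeta)$. By (T4) and Eq.~\eqref{condsg},
\[
v\cdot\Cov(F^2,u|\zeta)\le\Ent(F^2|\zeta)+CJ\|v\|^2 .
\]
Optimizing over $v$ yields $\|\nabla\sqrt J\|^2\le C\,\Ent(F^2|\zeta)$. The LSI for $\nu$ now gives
\[
\Ent(F^2)=\E\,\Ent(F^2|\zeta)+\Ent_\nu(J)\le Ce^U\,\E\|\nabla F\|^2 .
\]
Finally, $w$ is an $s$-Lipschitz function of the independent pair $(w_\perp/s,u)$, so (T2) applies.
\end{proof}

\subsection{Boson pairs}
For distinct tags, the measure $P$ of Eq.~\eqref{neuron} equals $P_0$ with $U_i=U$. Otherwise let $n_c$ count the inputs with tag $c$, and suppose $p=\max_cn_c/n\le1/4$. Expanding the squares in Eq.~\eqref{neuron} gives $P\propto e^QP_0$, where
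\[
U_i=U\Big(1-\frac{n_{c_i}}{n-1}\Big)\in[U/2,U],\qquad Q=\frac{U}{n-1}\sum_c\Big(\sum_{i:\,c_i=c}h_i\Big)^2 .
\]

\begin{lemma}\label{lem:bose}
Under the hypothesis of Lemma~\ref{lem:fermi}, there is $C'=C'(a,b,s,U)$ such that for $p\le1/C'$,
\[
\|dP/dP_0-1\|_{L^2(P_0)}\le C'\sqrt p,\qquad\|\E_Phh^\t-\E_0hh^\t\|\le C'\sqrt p,
\]
and $P$ satisfies the Poincar\'e inequality with constant $C'$.
\end{lemma}

\begin{proof}
Here constants depend only on $(a,b,s,U)$. Write $Q=h^\t Ah$, where $A\succeq0$, $\mathrm{tr}A\le2U$ and $\|A\|\le2Up$. The map $w\mapsto h$ is $\sqrt b$-Lipschitz, so $\sqrt Q$ is $\lambda$-Lipschitz with $\lambda^2=2Upb$. Its mean $q=\E_0\sqrt Q$ is bounded, because $q^2\le2U\|\E_0hh^\t\|$.

By Lemma~\ref{lem:fermi}(iv) and (T3), $Y=(\sqrt Q-q)/\lambda$ is sub-Gaussian with a bounded constant. For small $\lambda$, the inequality $|e^x-1|\le|x|e^{|x|}$ then shows that
\[
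e^{Q-q^2}=e^{2q\lambda Y+\lambda^2Y^2}=1+O(\lambda)\quad\text{in }L^2(P_0).
\]
This proves the first bound, and also $\ln\E_0e^Q\le C$. For a unit vector $v$, (T3) gives $\E_0(v\cdot h)^4\le C$. The second bound follows by Cauchy--Schwarz.

For the Poincar\'e inequality we use a perturbation argument in the spirit of Ref.~\cite{Aida}. Given $F$, subtract a constant so that $H=Fe^{Q/2}$ has $\E_0H=0$. Put $\mathcal I=\E_0\|\nabla H\|^2$. Lemma~\ref{lem:fermi}(iv), (T3) and (T4) give $\E_0H^2\le C\mathcal I$ and $\E_0[H^2Q]\le C\mathcal I$. Since $\|\nabla Q\|^2\le4\lambda^2Q$,
\[
\mathcal I\le2\E_0\left[e^Q\|\nabla F\|^2\right]+2\lambda^2C\mathcal I .
\]
For small $\lambda$ the last term is at most $\mathcal I/2$. Hence $\E_0[e^QF^2]\le4C\,\E_0[e^Q\|\nabla F\|^2]$, which gives the claim.
\end{proof}

\subsection{Response to a perturbation}
\begin{lemma}\label{lem:resp}
Assume the hypothesis of Lemma~\ref{lem:fermi}, $s\ge1$, and $\|dP/dP_0\|_{L^2(P_0)}\le2$. There is $C=C(a,b)$ such that, for all $i$ and $\delta$, we have $\E_P(w\cdot\delta)^2\le Cs^2\|\delta\|^2$ and
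\[
\E_P\left[\phi(w\cdot(x_i+\delta))-\phi(w\cdot x_i)\right]^2\le CU^{-1/4}s^2\|\delta\|^2e^{Cs^2\|\delta\|^2}.
\]
\end{lemma}

\begin{proof}
Put $\xi=w\cdot\delta$. Lemma~\ref{lem:fermi}(i) gives $\E_0\xi^{16}\le C(s\|\delta\|)^{16}$ and $\E_0e^{32|\xi|}\le2e^{Cs^2\|\delta\|^2}$. The first claim follows from $\E_P\xi^2\le2(\E_0\xi^4)^{1/2}$.

Because $|(\ln\phi')'|\le2$, we have $|\phi(z+\xi)-\phi(z)|\le\phi'(z)|\xi|e^{2|\xi|}$. By repeated Cauchy--Schwarz, the second mean is at most
\[
2\left(\E_0\phi'(w\cdot x_i)^8\right)^{1/4}\left(\E_0\xi^{16}\right)^{1/8}\left(\E_0e^{32|\xi|}\right)^{1/8}.
\]
Now use $\phi'^8\le\phi'$ and Lemma~\ref{lem:fermi}(ii).
\end{proof}

\section{From one neuron to a network of finite width}\label{app:deep}
We prove Theorems~\ref{thm:deep} and~\ref{thm:one} together.

\subsection{Choice of parameters}
Strict convexity of $\arcsin$ gives $\mathcal K(t)>t$ for $0<t<1$. Put $\bar a=\max(a,0.9)$ and $\kappa=\min_{a\le t\le\bar a}[\mathcal K(t)-t]\in(0,1)$. Starting from $(a_0,b_0)=(a,b)$, define
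\[
a_{\ell+1}=\min\Big(\bar a,\ a_\ell+\frac\kappa4\Big),\qquad b_{\ell+1}=\max\Big(7,\ b_\ell,\ 2+\frac{2b_\ell}{\pi a_\ell}\Big).
\]
This sequence is eventually constant, because $2+2x/(0.9\pi)\le x$ for $x\ge7$. We may thus use the same constants in Lemmas~\ref{lem:fermi}--\ref{lem:resp} for all pairs $(a_\ell,b_\ell)$. We will choose the parameters so that, for every $\ell$ and all $(a_\ell,b_\ell)$-conditioned inputs,
\begin{gather}
(a_{\ell+1}+\kappa/4)I\preceq\E_Phh^\t\preceq(b_{\ell+1}-\kappa/4)I,\label{need1}\\
\E_P\left[\phi(w\cdot(x_i+\delta))-\phi(w\cdot x_i)\right]^2\le\tfrac12\chi^2\|\delta\|^2\qquad\text{for }\|\delta\|\le r,\label{need2}
\end{gather}
with $\chi\le1/2$ and $r\le1/4$. Equation~\eqref{need1} holds once the errors $C\alpha$ and $C'\sqrt p$ of Lemmas~\ref{lem:fermi} and~\ref{lem:bose} are each at most $\kappa/4$.

For Theorem~\ref{thm:deep}, take $U=s^{12}$, $r=1/s$ and $\chi=1/2$. As $s\to\infty$ we have $\alpha\to0$, and for $\|\delta\|\le r$ the bound of Lemma~\ref{lem:resp} is at most $Ce^Cs^{-1}\|\delta\|^2$. Fix $s\ge4/\sqrt a$ so large that Lemma~\ref{lem:fermi} applies, $C\alpha\le\kappa/4$ and $Ce^C/s\le1/8$. Then fix $p_0\le1/4$ so small that Lemma~\ref{lem:bose} applies and $C'\sqrt{p_0}\le\kappa/4$.

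For Theorem~\ref{thm:one} we have $P=P_0$ and $\alpha\le14/C_1$. Fix $C_1$ so large that Lemma~\ref{lem:fermi} applies and $C\alpha\le\kappa/4$. Take $r=c/\sqrt{\ln n}$, with $c$ so small that $e^{Cs^2r^2}\le n$. The bound of Lemma~\ref{lem:resp} is then $O(n^{-2}\ln^2n)\|\delta\|^2$. So Eq.~\eqref{need2} holds with $\chi^2=a/(4n)$ for large $n$.

In both cases, the hypothesis on the width implies
\begin{equation}\label{width}
N\ge C_2\left(\frac{Ld}{r^2\chi^{2L}}+n^2\right)\ln\frac N\varepsilon,
\end{equation}
where $C_2=C_2(a,b)$ is as large as we wish.

\subsection{Induction over the layers}
Put $\omega=r^2\chi^{2L}/2$ and $\Lambda^2=C_3s^2NL/\varepsilon$, with $C_3=C_3(a,b)$ large. In the ball of radius $r$ around $x_i$, fix a net $\mathcal X_i$ of resolution $(\chi/\Lambda)^L/2$ with at most $[2(\Lambda/\chi)^L]^d$ points. For $x\in\mathcal X_i$ write $\eta_\ell=\|\Phi_\ell(x)-\Phi_\ell(x_i)\|$. Let $E_\ell$ be the event that

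(1) the vectors $\Phi_\ell(x_i)$ are $(a_\ell,b_\ell)$-conditioned;

(2) $\|W^\ell\|_F^2\le N\Lambda^2$;

(3) $\eta_\ell^2\le\chi^2\eta_{\ell-1}^2+\omega$ for all $i$ and all $x\in\mathcal X_i$.

Fix earlier layers satisfying $E_1,\ldots,E_{\ell-1}$. Then $\eta_{\ell-1}\le r$ on the nets, by induction from (3). Suppose first that the rows of $W^\ell$ are independent with law $P$.

The Gram matrix in (1) is an average of $N$ copies of $hh^\t$, and its diagonal is at most one. By Hoeffding's inequality, all its entries are within $\kappa/(4n)$ of their means, except with probability $2n^2e^{-N\kappa^2/(32n^2)}$. Equation~\eqref{need1} then gives (1).

The input dimension is at most $N$, so $\E_P\|w\|^2\le Cs^2N$ by Lemma~\ref{lem:resp}. By Markov's inequality, (2) fails with probability at most $\varepsilon/(6L)$.

For a fixed net point, $\eta_\ell^2$ is an average of $N$ independent copies of a variable $Y\in[0,4]$. Equation~\eqref{need2} gives $2\E Y\le\chi^2\eta_{\ell-1}^2$. Since $\E e^{Y/4}\le e^{(e-1)\E Y/4}\le e^{\E Y/2}$, the probability that $\eta_\ell^2>2\E Y+\omega$ is at most $e^{-N\omega/4}$. The logarithm of the total number of net points is $O(Ld\ln(N/\varepsilon))$.

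By Eq.~\eqref{width} and a union bound, $E_\ell$ therefore fails with probability at most $\varepsilon/(2L)$.

We next restore the hinges. On $E_\ell$ we have $D_{ij}^2,\bar D_{ij}^2\ge2a$ and $D_{ij}^2+\bar D_{ij}^2\le4$. Both are thus at most $4-2a\le d_F$. Hence $\mathcal L=\mathcal L^{\rm lin}$ on $E_\ell$, while $\mathcal L\ge\mathcal L^{\rm lin}$ everywhere. It follows that $E_\ell$ is at least as likely under $e^{-\beta\mathcal L}$ as under $e^{-\beta\mathcal L^{\rm lin}}$. In equilibrium, all the events $E_\ell$ hold with probability at least $1-\varepsilon/2$.

On these events, $\eta_L^2\le\chi^{2L}r^2+\frac43\omega\le\chi^{2L}/4$ on the nets. By (2), $\Phi_L$ is $\Lambda^L$-Lipschitz. Therefore $\|\Phi_L(x)-\Phi_L(x_i)\|\le\chi^L$ on the whole ball around each $x_i$. For $\chi=1/2$ this is Eq.~\eqref{collapse}.

\subsection{Readout}
The final Gram matrix is $\succeq aI$. For any labeling, the least-norm readout that fits one-hot targets is thus feasible and has $\sum_k\|v_k\|^2\le n/a$. The max-margin readout obeys the same bound. For $\|x-x_i\|\le r$ and $k\ne y_i$,
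\[
(v_{y_i}-v_k)\cdot\Phi_L(x)\ge1-\sqrt{2n/a}\,\chi^L>0
\]
under the assumptions of either theorem. Hence $R\ge r$.

\subsection{Training time}
Take the parameters of Theorem~\ref{thm:deep} and $d_F\ge4$. Then $\mathcal L=\mathcal L^{\rm lin}$ everywhere, so the rows follow independent Langevin dynamics for $P$. The sum of the first two terms in the exponent of Eq.~\eqref{neuron} lies in $[-2Un,Un]$. The initial chi-square divergence is therefore at most $e^{3Un}$.

Given $E_1,\ldots,E_{\ell-1}$, Lemmas~\ref{lem:fermi}(iv) and~\ref{lem:bose} provide a Poincar\'e constant $K=K(a,b)$. By (T5), the law of the layer at time $T$ is within total variation $Ne^{3Un/2-T/K}$ of equilibrium. For the stated $T$ this is at most $\varepsilon/(2L)$, which adds $\varepsilon/2$ to the total failure probability. Theorems~\ref{thm:deep} and~\ref{thm:one} are proved.\qed

\subsection{Proofs of the corollaries}
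We use two Gaussian bounds~\cite{Vershynin}. A standard Gaussian vector in $\R^k$ has norm at most $2\sqrt k$, and a standard Gaussian $k\times k'$ matrix with $k'\le k$ has operator norm at most $3\sqrt k$. Each bound fails with probability at most $e^{-k/2}$.

For Corollary~\ref{cor:mix}, recall that $r\le\sqrt a/4$, and note that $n\le d$. Except with probability $\varepsilon+Me^{-d/2}$, every cluster is sampled and every example lies within $2\Delta\le r/4$ of its center. Distinct centers are at least $\sqrt{8a}$ apart. So exactly the first example of each cluster is kept.

The noise matrix of these first examples has norm at most $3\Delta\le\sqrt a/2$, except with probability $e^{-d/2}$. The kept examples then have singular values in $[\sqrt a,\sqrt b]$ and norms at most one, so Theorem~\ref{thm:deep} applies. A test point lies within $r/2$ of the kept example of its cluster with probability at least $1-e^{-d/2}$. This proves the corollary.

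For Corollary~\ref{cor:any}, let $\varsigma^2=2\ln(4n)/\Delta^2$. The feature vectors have unit norm. The inner product of two of them is an average of $N_0$ independent cosines with mean $e^{-\varsigma^2\|x_i-x_j\|^2/2}\le1/(4n)$. By Hoeffding's inequality, all off-diagonal products are at most $1/(2n)$ in absolute value, except with probability $\varepsilon/2$. The features are then $(\frac12,\frac32)$-conditioned.

The feature map has Lipschitz constant at most $\|\Omega\|/\sqrt{N_0}\le3\varsigma$, except with probability $\varepsilon/2$. Theorem~\ref{thm:deep} gives $R\ge r/(3\varsigma)$.\qed

\section{Ground states at infinite width}\label{app:law}
We prove Theorem~\ref{thm:law}.

\subsection{Ground states}
Suppose that the inputs to a layer are orthogonal with common squared norm $q\in\{1,d_F/2\}$. Let $z_i$ be the pre-activations and $\psi(t)=\tanh^2\sqrt t$. The derivative $\psi'(z^2)=\tanh z/(z\cosh^2z)$ is strictly decreasing in $z>0$, so $\psi$ is strictly concave. By assumption, $\theta=n\lambda_w/[2q\psi'(\gamma^2)]$ lies in $(0,1)$.

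We have $(t)_+\ge\theta t$, with equality only at $t=0$. Also $\|w\|^2\ge\sum_iz_i^2/q$, with equality only on the span of the inputs. Therefore
\[
\mathcal L\ge\frac{\theta d_F}{2}+\frac\theta n\sum_i\int\left[\psi'(\gamma^2)z_i^2-\psi(z_i^2)\right]d\mu .
\]
The bracket is smallest exactly when $z_i=\gamma S_i$ with $S_i=\pm1$. In that case $D_{ij}^2=d_F(1-\E S_iS_j)$ and $\bar D_{ij}^2=d_F(1+\E S_iS_j)$. All the inequalities are thus equalities precisely for the measures in part (i), and such measures exist. Their outputs $S_i\tanh\gamma$ are orthogonal with squared norm $d_F/2$, so the argument applies to every layer.

Describe a vector entering a layer by the coefficients $\xi\in\R^n$ of its projection on the $n$ training inputs of that layer. Its pre-activation is $\gamma S\cdot\xi$, so the layer acts as
\[
\mathcal T(\xi)=\frac{\E[S\,\phi(\gamma S\cdot\xi)]}{\tanh\gamma}.
\]
The final training features are orthogonal and of equal norm. The max-margin output $(v_+-v_-)\cdot\Phi_L$ is therefore $y\cdot\xi$, evaluated after the last layer. Since $\E SS^\t=I$, we have $\mathcal T(e_j)=e_j$, and the Jacobian at $e_j$ is $\chi I$ with $\chi=\gamma\phi'(\gamma)/\tanh\gamma=1/\mathcal A$. This holds in every ground state and completes part (i).

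\subsection{Maximum entropy}
For uniform $S$ we have $\E(S\cdot\delta)^4\le3\|\delta\|^4$. Expand $\phi$ around $\gamma S_j$ using $|\phi''|\le1$, and apply Bessel's inequality to the remainder. This gives
\[
\|\mathcal T(e_j+\delta)-e_j-\chi\delta\|\le K\|\delta\|^2,\qquad K=\gamma^2/\tanh\gamma .
\]
Let $\delta_\ell=\mathcal T^\ell(e_j+\delta)-e_j$, and suppose $\eta=\|\delta\|\le\eta_0=(1-\chi)/(2K)$. By induction, $\|\delta_\ell\|\le[(1+\chi)/2]^\ell\eta$. It follows that
\[
\|\delta_\ell\|\le\chi^\ell\eta\prod_{k<\ell}\left(1+K\|\delta_k\|/\chi\right)\le C\chi^\ell\eta,
\]
and hence
\[
\|\chi^{-L}\delta_L-\delta\|\le\sum_{\ell<L}\chi^{-\ell-1}K\|\delta_\ell\|^2\le K'\eta^2,
\]
where $K'$ depends only on $d_F$.

The signed output $1+y_j\,y\cdot\delta_L$ is therefore at least $1-(\eta+K'\eta^2)/R_0$ for every such $\delta$. For $\delta=-\eta y_jy/\sqrt n$ it is at most $1-(\eta-K'\eta^2)/R_0$. Take $c=\min(\eta_0/2,1/(4K'))$. If $R_0\le c$, these bounds give $R_0-K'R_0^2\le R\le R_0+4K'R_0^2$. If $R_0>c$, the first one gives $R\ge c/2$. This proves part (ii).

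\subsection{Low entropy}
Take a Hadamard matrix of order $n$, and change the signs of its columns so that its first row is $y$. In every layer let $S$ be a uniformly chosen row. The columns are orthogonal, so this is a ground state. The other rows are orthogonal to $y$, so
\[
y\cdot\mathcal T(\xi)=\phi(\gamma\,y\cdot\xi)/\tanh\gamma .
\]
At every depth the classifier is thus $\sgn(y\cdot\xi)$, whose radius is $n^{-1/2}$. This proves part (iii).\qed

\section{End-to-end training}\label{app:bp}
We prove Proposition~\ref{prop:bp}. At a minimizer, $W^1$ vanishes on the orthogonal complement of the inputs. Put $u_i=y_iW^1x_i$, and let $\Theta$ collect all other weights. Let $A$ be the next weight matrix, namely $W^2$, or $v^\t$ if $L=1$. Since the network is odd, the cost equals $\frac1n\sum_i\mathcal E(u_i,\Theta)$, where
\[
\mathcal E(u,\Theta)=\mathcal J(A\phi(u))+\frac{n\lambda}{2}\|u\|^2+\frac\lambda2\|\Theta\|^2 .
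\]
Here $\mathcal J$ is the logistic loss composed with the part of the network above $A$. The $u_i$ are free variables, so each pair $(u_i,\Theta)$ is a global minimizer of $\mathcal E$. With $g_i=-\nabla\mathcal J(A\phi(u_i))$, stationarity in $A$ and in $u$ gives
\[
\lambda A=g_i\,\phi(u_i)^\t,\qquad n\lambda u_i=\phi'(u_i)\odot A^\t g_i ,
\]
where $\odot$ is the element-wise product.

If $A=0$, then $f=0$ and $R=0$. Otherwise the first equation shows that the vectors $\phi(u_i)$ are nonzero and parallel, and that $A^\t g_i=\lambda\|A\|_F^2\,\phi(u_i)/\|\phi(u_i)\|^2$. For a coordinate $k$ in their common support, the second equation becomes
\[
\|\phi(u_i)\|^2\,\frac{u_{ik}}{\phi(u_{ik})\phi'(u_{ik})}=\frac{\|A\|_F^2}{n}.
\]
The function $u/[\phi(u)\phi'(u)]$ is positive, even, and increasing in $|u|$. Parallel vectors $\phi(u_i)$ that satisfy this equation must therefore have equal length, so $u_i=\pm u_1$.

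If a minus sign occurs, then $y_if(x_i)=-y_1f(x_1)$, so some input is misclassified and $R=0$. Otherwise $W^1=u_1(\sum_iy_ix_i)^\t$. Then $f$ vanishes on the hyperplane orthogonal to $\sum_iy_ix_i$, which lies at distance $n^{-1/2}$ from every input.\qed

\end{document}
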